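# ON THE BAYESIAN POSTERIOR OF THE REDUNDANT COMPLEX-VALUED NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian learning in the three-layer complex-valued network with split tanh activation and zero hidden thresholds, under Gaussian noise and a uniform prior, when the target needs fewer neurons than the network has. For one complex input, the learning coefficient and its order are determined at every width. With one redundant neuron and a nonconstant target, the posterior concentrates on the real lines along which Nitta found saddle points. With two or more, the redundant input weights tend to zero instead.

## 1. INTRODUCTION

A spare neuron can be hidden in three ways. Its output weight may vanish, its input weight may vanish, or it may duplicate another neuron, the two sharing an output weight in the ratio $\lambda:1-\lambda$. Fukumizu and Amari [1] showed that duplication produces lines of critical points in real networks, and that these can be local minima. In the complex-valued network, $\lambda$ ranges over a plane of constant error. Nitta [2,3] observed that in general only the line of real $\lambda$ is critical, and argued that it consists of saddle points and is therefore harmless. This concerns descent on a fixed sample. We ask whether statistical learning also avoids these lines, and which kind of redundancy it selects.

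The relevant quantity is Watanabe's learning coefficient [4], which replaces half the number of real parameters in the asymptotics of Bayesian learning. For real tanh networks, Watanabe [5] bounded it from above by shrinking all redundant weights together. Aoyagi and Watanabe [6] computed it for one real input by reducing it to Vandermonde-type singularities, and Aoyagi [7] treated several inputs with few hidden units. For several real inputs and arbitrary width, the published formulas known to us are upper bounds; see [8,9]. We know of no corresponding result for complex-valued networks, where a single input already has two real dimensions.

Let $L$ be the number of complex inputs, $m$ the number of redundant neurons, and $\kappa_0$ the number of complex parameters of the target. Under the assumptions of Section 2 (realizable target, zero hidden thresholds, Gaussian noise, uniform prior), we obtain the following.

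| Case | Learning coefficient | The posterior selects |
|---|---|---|
| $L=1$, $m=1$, nonconstant target | $\kappa_0+3/4$ | duplication with **real** $\lambda$ |
| $L=1$, $m\ge2$ | $\kappa_0+\min_{k\ge0}\frac{m+k(k+1)(k+2)/3}{2k+1}$ | zero input weights |
| $L\ge2$, $m=1$ | $\kappa_0+1$ | a zero output weight |

In the first case every complex $\lambda$ represents the target exactly, yet the posterior ends up on Nitta's lines. Between $0$ and $1$ the ratio follows the arcsine law. The second case rests on the fourfold symmetry of the activation, which makes a pivoting argument sharp at every width.

## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section fixes the network, which is that of [2], and the statistical model. For $x\in\mathbb C^L$ put

$$f(x;\theta)=\nu_0+\sum_{j=1}^H\nu_j\varphi(w_j^Tx),\qquad \varphi(z)=\tanh\operatorname{Re}z+i\tanh\operatorname{Im}z, \tag{1}$$

with $\nu_j\in\mathbb C$ and $w_j\in\mathbb C^L$. Since $\varphi(iz)=i\varphi(z)$, the output is unchanged by $(\nu_j,w_j)\mapsto(-i\nu_j,iw_j)$ and by permutations of the neurons. Let $W$ be the finite group these generate. The *orbit* of $w$ is $\{\pm w,\pm iw\}$.

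We assume the following throughout.

1. The target is $f_*=\xi_0+\sum_{l=1}^{H_0}\xi_l\varphi(u_l^Tx)$. For $l\ge1$, the $\xi_l$ and $u_l$ are nonzero and the $u_l$ have distinct orbits. We put $m=H-H_0\ge1$ and $\kappa_0=(L+1)H_0+1$.
2. The inputs $x_1,\dots,x_N$ are i.i.d. with a density of bounded support on $\mathbb C^L$. The outputs are $y_n=f_*(x_n)+\varepsilon_n$, where the $\varepsilon_n$ are independent of each other and of the inputs, with density $\pi^{-1}e^{-|\varepsilon|^2}$.
3. The prior is uniform on the set $\Theta$ where all coordinates have modulus at most $B$. The coordinates of the target have modulus less than $B$.

Write $E(\theta)=\sum_n|y_n-f(x_n;\theta)|^2$, $E_*=\sum_n|\varepsilon_n|^2$ and $K(\theta)=\mathbb E|f(x;\theta)-f_*(x)|^2$. For $A\subset\Theta$ put

$$Z_N(A)=\int_Ae^{-(E-E_*)}d\theta,\qquad J_N(A)=\int_Ae^{-NK}d\theta .$$

The posterior probability of $A$ is $Z_N(A)/Z_N(\Theta)$.

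**Definition 1.** *The learning coefficient $\kappa$ and its order $r$ are defined by*

$$-\log Z_N(\Theta)=\kappa\log N-(r-1)\log\log N+O_p(1).$$

*The posterior concentrates on a closed set if the posterior probability of each neighborhood of that set tends to $1$ in probability.*

The constants implied by $\lesssim$ and $\asymp$ do not depend on $N$ or on the variables of integration.

## 3. THE POSTERIOR OF THE COMPLEX-VALUED NEURAL NETWORK

This section reduces the posterior to integrals over clusters of neurons and then evaluates them.

### 3.1. Local structure of the redundancy

We begin by describing $K$ near its zeros, following the cluster decomposition used for real networks in [6,7].

**Definition 2.** *Let $K(\theta_0)=0$. A cluster is the set of all neurons of $\theta_0$ whose input weights lie in a given orbit. After applying $W$, these weights have a common value $c$, chosen to be $u_l$ if $u_l$ is in the orbit. The cluster is the origin cluster if $c=0$, true if $c=u_l$, and free otherwise. Put $\xi_c=\xi_l$ for a true cluster and $\xi_c=0$ for a free one.*

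**Proposition 1.** *Every $u_l$ has a cluster. Near $\theta_0$,*

$$f(x;\theta)-f_*(x)=\mu(\theta)^Th(x;\theta), \tag{2}$$

*where $h$ is smooth and the entries of $h(\cdot;\theta_0)$ are linearly independent over $\mathbb R$ in $L^2$ of the input law. The vector $\mu$ lists the real and imaginary parts of $\nu_0-\xi_0$ and of the following sums over clusters:*

$$\sum_j\nu_j(w_j-c)^\alpha-\xi_c0^\alpha\qquad(c\ne0,\ |\alpha|\le4H), \tag{3}$$

$$\sum_j\nu_jw_j^a\bar w_j^b\qquad(c=0,\ |a|+|b|\le4H,\ |a|-|b|\equiv1\bmod4). \tag{4}$$

*In (3), $w_j-c$ is regarded as a vector in $\mathbb R^{2L}$, and $0^0=1$. In particular $K\asymp|\mu|^2$ near $\theta_0$.*

*Proof.* Let $F(w)$ be the function $x\mapsto\varphi(w^Tx)$. All odd Taylor coefficients of $\tanh$ are nonzero, and for odd $e$,

$$(\operatorname{Re}z)^e+i(\operatorname{Im}z)^e=2^{1-e}\sum_{a+b=e,\ a-b\equiv1\ (4)}\binom ea z^a\bar z^b .$$

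So the Taylor coefficients of $F$ at $0$ for the monomials in (4) are nonzero multiples of $x^a\bar x^b$.

We claim that these functions, the constant $1$, and the derivatives $\partial^\alpha F(c)$ at finitely many $c\neq0$ with distinct orbits are linearly independent over $\mathbb C$. We use poles, as in [10]. Put $X=(\operatorname{Re}x,-\operatorname{Im}x)$, so that $\operatorname{Re}c^Tx=c\cdot X$. A linear relation extends meromorphically to $X\in\mathbb C^{2L}$.

Choose $c$ of largest norm among those occurring in the relation. At a generic point of the hyperplane $c\cdot X=i\pi/2$, only the terms $X^\alpha\tanh^{(|\alpha|)}(c\cdot X)$ have poles. The coefficient of the highest pole is a nonzero homogeneous polynomial, and it must vanish on this hyperplane. That is impossible, since the hyperplane misses $0$. The remaining functions are distinct monomials in $x,\bar x$. This proves the claim, and also shows that every $u_l$ has a cluster.

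We now use Kergin interpolation [11]. For a smooth function and $R+1$ nodes in Euclidean space, it gives a polynomial of degree at most $R$ that agrees with the function at the nodes. Its coefficients depend smoothly on the nodes and on parameters, and it is the Taylor polynomial when the nodes coincide. Take $R=4H$, repeating nodes as needed.

For $c\ne0$, interpolate $F$ at $c$ and at the $w_j$ of the cluster. This writes $\sum\nu_jF(w_j)-\xi_cF(c)$ as a combination of (3). For $c=0$, interpolate at the points $i^kw_j$ and use

$$\sum_j\nu_jF(w_j)=\tfrac14\sum_{j}\sum_{k=0}^3i^{-k}\nu_jF(i^kw_j).$$

Only the monomials in (4) survive this average. At $\theta_0$ the coefficient functions are the Taylor coefficients just shown to be independent. (Q.E.D.)

The next estimate, of a kind familiar from [4], removes the noise.

**Proposition 2.** *There are a constant $C$ and random variables $T_N=O_p(1)$ such that, with probability tending to $1$, every measurable $A\subset\Theta$ satisfies*

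$$e^{-T_N}J_{CN}(A)\le Z_N(A)\le e^{T_N}J_{N/C}(A).$$

*Proof.* Near a point with $K>0$, (2) holds with $\mu=1$ and $h=f-f_*$. Hence $\Theta$ is covered by finitely many closed balls on which (2) holds with a uniformly positive definite Gram matrix $G(\theta)=\operatorname{Re}\mathbb E\,h\bar h^T$. On each ball,

$$E-E_*=N\mu^TG_N(\theta)\mu-2\sqrt N\,\mu^T\zeta_N(\theta), \tag{5}$$

where $G_N$ is the empirical Gram matrix and $\zeta_N=N^{-1/2}\sum_n\operatorname{Re}(\bar\varepsilon_nh(x_n;\theta))$.

The uniform law of large numbers gives $G_N\to G$ uniformly. Each $\theta$-derivative of $\zeta_N$ has a second moment bounded uniformly in $N$ and $\theta$. Sobolev's inequality therefore gives $\|\zeta_N\|_{C^1}=O_p(1)$. Thus $NK/C-T_N\le E-E_*\le CNK+T_N$. (Q.E.D.)

### 3.2. One redundant neuron

Let $m=1$. The spare neuron forms a free cluster, forms the origin cluster, or joins a true cluster. Zeros of $K$ of the last kind lie on finitely many disjoint planes, the images under $W$ of

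$$w_1=w_2=u_l,\qquad \nu_1=\lambda\xi_l,\qquad \nu_2=(1-\lambda)\xi_l\qquad(\lambda\in\mathbb C),$$

with the other parameters at their true values. Near each plane we put $\lambda=\nu_1/(\nu_1+\nu_2)$ in these coordinates. Let $\mathcal L$ be the union of the lines $\lambda\in\mathbb R$. These are the lines of [2], taken at the true parameter.

**Theorem 1.** *Let $L=1$, $m=1$ and $H_0\ge1$.*

(i) *$\kappa=\kappa_0+3/4$ and $r=1$.*

(ii) *The posterior concentrates on $\mathcal L$.*

(iii) *Condition the posterior on a small fixed neighborhood of the planes and on $0<\operatorname{Re}\lambda<1$. Then the law of $p=\operatorname{Re}\lambda$ converges in total variation, in probability, to the density $1/(\pi\sqrt{p(1-p)})$.*

*Proof.* Near a zero of $K$ that is not on the planes, Proposition 1 gives $J_N\lesssim N^{-\kappa_0-1}\log N$. Indeed, the true neurons and $\nu_0$ contribute $N^{-\kappa_0}$, and the spare neuron contributes at most

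$$\int e^{-N|\nu|^2|w|^2/C}\,d\nu\,dw\lesssim N^{-1}\log N .$$

By Proposition 2, it remains to treat one plane. Write $u=u_l$ and $\xi=\xi_l$, and use the coordinates

$$\nu=\nu_1+\nu_2,\quad\lambda=p+iq,\quad t=w_1-w_2,\quad b=pw_1+(1-p)w_2 .$$

The Jacobian is $|\nu|^2$, and $\lambda$ stays bounded. Let $\eta\in\mathbb R^{2\kappa_0}$ collect $\nu-\xi$, $b-u$ and the deviations of the remaining parameters.

The pair of neurons contributes

$$\nu\big[F(b)+\{pF(w_1)+(1-p)F(w_2)-F(b)\}+iq\{F(w_1)-F(w_2)\}\big].$$

By Taylor's formula, the first brace equals

$$p(1-p)\int_0^1(1-s)\big[(1-p)D^2F(b+s(1-p)t)+pD^2F(b-spt)\big](t,t)\,ds .$$

Consequently (2) and (5) hold with

$$\mu=\big(\eta,\ qt,\ p(1-p)\,t\otimes t\big), \tag{6}$$

where $t$ is a real vector and $t\otimes t$ lists its quadratic monomials. At $\eta=t=0$ the entries of $h$ do not depend on $\lambda$. They consist of the tangent vectors of the true network and of multiples of $i\xi\,\partial F(u)$ and $\xi\,\partial^2F(u)$. They are independent over $\mathbb R$ by the proof of Proposition 1. Up to here, the computation at the plane is valid for every $L$.

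Put $\sigma=|p(1-p)|$ and rescale:

$$\eta=N^{-1/2}\eta',\qquad t=N^{-1/4}\sigma^{-1/2}t',\qquad q=N^{-1/4}\sigma^{1/2}q'.$$

Then $\sqrt N\mu=\mu':=(\eta',q't',\pm t'\otimes t')$, where the sign is that of $p(1-p)$. Since $t\in\mathbb R^2$,

$$d\theta=N^{-\kappa_0-3/4}\,|\nu|^2\sigma^{-1/2}\,d\eta'\,dt'\,dq'\,dp .$$

Work on an event of probability close to $1$ on which $\|\zeta_N\|_{C^1}$ is bounded and $G_N$ is uniformly close to $G$. By (5), the rescaled integrand is dominated by

$$C\sigma^{-1/2}\exp\big(-(|\eta'|^2+q'^2|t'|^2+|t'|^4)/C\big).$$

This is integrable, because integration in $q'$ leaves a factor $|t'|^{-1}$ on $\mathbb R^2$.

On compact sets of the rescaled variables with $p\ne0,1$, we may replace $G_N(\theta)$ and $\zeta_N(\theta)$ by the values $G^0$ and $\zeta_N^0$ of $G$ and $\zeta_N$ at $\eta=t=0$, with a uniform error $o_p(1)$. Hence the $p$-marginal of $N^{\kappa_0+3/4}Z_N$ is, up to $o_p(1)$ in $L^1$,

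$$C_N^\pm\,\sigma^{-1/2},\qquad C_N^\pm=|\xi|^2\int e^{-\mu'^TG^0\mu'+2\mu'^T\zeta_N^0}\,d\eta'\,dt'\,dq' .$$

Here $p$ ranges over the interval $\max(|p|,|1-p|)|\xi|\le B$, which contains $[0,1]$, and $\log C_N^\pm=O_p(1)$. Summing over the planes proves (i).

The same domination shows that for fixed $\delta>0$, the region where $|q|$, $|t|$ or $|\eta|$ exceeds $\delta$ is negligible. This proves (ii). On $0<p<1$, every plane contributes a multiple of the same function $\sigma^{-1/2}$, which proves (iii). (Q.E.D.)

The scale $N^{-1/4}$ of $t$ is the one known from overfitted mixtures [12]. Here $\operatorname{Im}\lambda$ shrinks at the same rate. With more inputs, duplication loses its advantage.

**Theorem 2.** *Let $L\ge2$ and $m=1$. Then $\kappa=\kappa_0+1$ and $r=1$, and the posterior concentrates on $\{\min_{j\ge1}|\nu_j|=0\}$.*

*Proof.* By (6), after integration in $\eta$, $q$ and $p$, the part $|t|<\delta$ of a neighborhood of a plane has

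$$J_N\lesssim N^{-\kappa_0-1}\int_{|t|<\delta}|t|^{-3}dt\lesssim N^{-\kappa_0-1}\delta^{2L-3}.$$

Near an origin cluster, the part $|w|<\delta$ similarly has $J_N\lesssim N^{-\kappa_0-1}\delta^{2L-2}$. Near a free cluster, $J_N\lesssim N^{-\kappa_0-1}$, with a matching lower bound at interior points. This gives $\kappa$ and $r$.

Outside the two $\delta$-neighborhoods, every zero of $K$ has a vanishing output weight. Apply Proposition 2, let $N\to\infty$, and then let $\delta\to0$. (Q.E.D.)

### 3.3. Integrals over clusters

From now on $L=1$. This section estimates the integral attached to a cluster of any size.

List the monomials in (4) by degree as $v_1=w$, $v_2=w^2\bar w$, $v_3=\bar w^3,\dots$. Exactly $j$ of them have degree $2j-1$, so their degrees are

$$e_1,e_2,\dots=1,\ 3,3,\ 5,5,5,\ \dots$$

Let $S$ be the convex piecewise linear function with $S(k)=e_1+\dots+e_k$, and let $\Lambda$ be its inverse. Summation gives

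$$\Lambda(m)=\min_{k\ge0}\frac{m+k(k+1)(k+2)/3}{2k+1}. \tag{7}$$

Its corners are at $m=k(k+1)(4k-1)/6=1,7,22,50,\dots$. Put $r(m)=2$ at these values and $r(m)=1$ otherwise.

For a cluster, consider the integral of $\exp(-N\sum|\cdot|^2)$, with the sum over its moments (3) or (4), taken over a bounded neighborhood of its parameters. Denote it by $I^o_M$ for the origin cluster with $M$ neurons, $I^f_M$ for a free cluster with $M$ neurons, and $I^t_a$ for a true cluster with $a+1$ neurons.

In the first two cases the moments have the form $V\nu$, where the columns of $V$ are vectors of monomials $v(t_1),\dots,v(t_M)$. Comparison with a Gaussian integral gives

$$\int e^{-N|V\nu|^2}d\nu\lesssim\frac1{\det(I+NV^*V)}=\frac1{\sum_kN^kD_k}. \tag{8}$$

Here $D_0=1$, and $D_k$ is the sum of the Gram determinants of all sets of $k$ columns. Equivalently, it is the sum of the squared moduli of the $k\times k$ minors. The reverse inequality holds if the domain contains a ball around $\nu=0$.

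**Definition 3.** *Let $v$ be a continuous map from a compact set $U\subset\mathbb R^2$ to a Hermitian space. For a list $Y$ of points of $U$, let $\operatorname{d}_Y(t)$ be the distance of $v(t)$ from the span of $v(Y)$. Step $k$ has size $g_k$ if*

$$\sup_{|Y|=k-1}\int_U\operatorname{d}_Y(t)^{-p}dt<\infty\quad\text{for all }0<p<2/g_k .$$

If $P$ is a combination of the coordinates of $v$ that vanishes on $Y$, then $\operatorname{d}_Y\ge|P|/\|P\|$, where $\|P\|$ is the norm of the coefficient vector. This is how we shall find sizes.

**Lemma 1.** *Let $s>0$ and $0<\beta\le1$. Suppose that $sg_k\ge1$ for $k<n$ and that*

$$s(g_1+\dots+g_{n-1}+\beta g_n)<M.$$

*Then $(D_{n-1}^{1-\beta}D_n^\beta)^{-s}$ is integrable on $U^M$.*

*Proof.* Order the points by pivoting. That is, $t_k$ maximizes $\operatorname{d}_{Y_k}$ among the remaining points, where $Y_k=(t_1,\dots,t_{k-1})$. There are only $M!$ orders, so it suffices to treat this one. Put $d_k=\operatorname{d}_{Y_k}(t_k)$. Then

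$$D_k\ge(d_1\cdots d_k)^2,\qquad d_k\ge\operatorname{d}_{Y_k}(t_j)\quad(j\ge k).$$

The integrand is thus at most $\prod_{k\le n} d_k^{-b_k}$, with $b_k=2s$ for $k<n$ and $b_n=2s\beta$.

Starting at $0$, lay consecutive intervals $A_1,\dots,A_n$ of lengths $(1+\delta)b_kg_k/2$ inside $[0,M]$, with $\delta>0$ small. Put $a_{kj}=|A_k\cap[j-1,j]|$. Since $A_k$ starts at or after $k-1$, we have $a_{kj}=0$ for $j<k$. With $p_k=b_k/|A_k|<2/g_k$,

$$\prod_kd_k^{-b_k}\le\prod_{j=1}^M\prod_{k\le\min(j,n)}\operatorname{d}_{Y_k}(t_j)^{-p_ka_{kj}} .$$

Integrate in the order $t_M,\dots,t_1$. The $j$th factor involves only $t_1,\dots,t_j$, and $\sum_ka_{kj}\le1$. By Hölder's inequality, its integral in $t_j$ is bounded uniformly in the earlier points. (Q.E.D.)

**Lemma 2.** *The following integrals are bounded uniformly over polynomials with $\|P\|=1$.*

(i) *$\int_U|P|^{-p}$, if $P(x,y)$ has degree at most $d$ in each variable and $p<1/d$.*

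(ii) *$\int_{|w|\le1}|P|^{-p}$, if $P$ is a combination of the $v_k$ of degree at most $e$, where $e$ is odd and $p<2/e$.*

*Proof.* By factorization, a polynomial $Q$ of degree at most $d$ in one variable satisfies $|Q(s)|\gtrsim\|Q\|\prod_{l=1}^d|s-s_l|$ on a bounded set, for suitable $s_l\in\mathbb C$. Hölder's inequality gives $\int|Q|^{-p}\lesssim\|Q\|^{-p}$ on an interval or a circle if $pd<1$. The same holds on $[0,1]$ with the weight $s^{-p/2}$ if $p(d+\frac12)<1$.

For (i), apply this in $x$, and then in $y$ to the largest coefficient polynomial.

For (ii), put $w=\sqrt s\,e^{i\vartheta}$ and $d=(e-1)/2$. The numbers $(a-b-1)/4$ that occur lie among $d+1$ consecutive integers. Hence $|P|=\sqrt s\,|Q(s,e^{4i\vartheta})|$, where $Q$ has degree at most $d$ in each variable and the same coefficients as $P$. The area element is $ds\,d\vartheta/2$. Apply the weighted bound in $s$, and then the bound on the circle. (Q.E.D.)

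**Proposition 3.** *$I^o_m\lesssim N^{-\Lambda(m)}(\log N)^{r(m)-1}$. The reverse inequality holds on neighborhoods of $\nu=w=0$.*

*Proof.* Write $\Lambda=\Lambda(m)$ and $\rho=\max_j|w_j|$; we may assume $\rho\le1$. Let $e_-\le e_+$ be the one-sided slopes of $S$ at $\Lambda$. They differ exactly when $r(m)=2$.

*Lower bound.* This is the shrinking argument of [5]. We have $D_k\lesssim\rho^{2S(k)}$. Suppose that $\rho\asymp N^{-1/(2e)}$ for some $e\in[e_-,e_+]$. Convexity gives $S(k)\ge m+e(k-\Lambda)$, and so $\sum_k N^kD_k\lesssim N^\Lambda\rho^{2m}$.

The radial measure is a multiple of $\rho^{2m-1}d\rho$. By the reverse of (8), each such dyadic range of $\rho$ contributes $\gtrsim N^{-\Lambda}$. There are $\asymp\log N$ of these ranges when $e_-<e_+$.

*Upper bound.* For $m=1$, integrate $(1+N|w|^2)^{-1}$. Let $m\ge2$, so that $\Lambda>1$.

Let $\Delta_k\le D_k$ be the sum of squared $k\times k$ minors that use the rows $v_1,\dots,v_k$. Put $\Delta_{k+\beta}=\Delta_k^{1-\beta}\Delta_{k+1}^\beta$ for $0<\beta<1$. Then $\Delta_u$ is homogeneous of degree $2S(u)$, and it is invariant under a common rotation of the $w_j$. Moreover $\sum_k N^kD_k\ge N^u\Delta_u$.

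Normalize the largest weight to be $w_m=1$. We claim that

$$\int_{|w_1|,\dots,|w_{m-1}|\le1}\Delta_u(w_1,\dots,w_{m-1},1)^{-1}<\infty\quad\text{for all $u$ near }\Lambda. \tag{9}$$

We have $\Delta_1\ge1$. For $2\le k\le\lfloor\Lambda\rfloor+1$, project $(v_1,\dots,v_k)$ orthogonally to its value at $1$. Then $\Delta_k$ is at least the $D_{k-1}$ of the projected map on $m-1$ points.

The first step of the projected map has size $2$, as the polynomial $w(|w|^2-1)$ shows. Step $l\ge2$ has size $e_{l+1}$ by Lemma 2(ii), because some nonzero combination of $v_1,\dots,v_{l+1}$ vanishes at any $l$ given points. The sizes add up to $S(k)-2$. Lemma 1 therefore shows that

$$\Delta_k^{-s}\ \text{ is integrable for }\ 0<s<\frac{m-1}{S(k)-2}. \tag{10}$$

The side condition of Lemma 1 is void for $k=2$. For $k\ge3$ we have $e_k<S(k-1)\le m$, so the bound in (10) exceeds $1/2$. Thus the lemma applies for $s$ near this bound, and smaller $s$ follow.

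Let $\hat S$ interpolate linearly between the values $\hat S(1)=0$ and $\hat S(k)=S(k)-2$ for $k\ge2$. By (10) and Hölder's inequality, $\Delta_u^{-1}$ is integrable for $u$ near $\Lambda$ as soon as $\hat S(u)<m-1$. Since $\hat S(\Lambda)<S(\Lambda)-1=m-1$, this proves (9).

For each $\rho$, use the best of $u=\Lambda-\delta,\ \Lambda,\ \Lambda+\delta$ in (8), with $\delta$ small. This gives

$$I^o_m\lesssim N^{-\Lambda}\int_0^1\min\big\{(N\rho^{2e_-})^{\delta},\,1,\,(N\rho^{2e_+})^{-\delta}\big\}\frac{d\rho}\rho .$$

The integral is $O(1)$ if $e_-=e_+$, and $O(\log N)$ otherwise. (Q.E.D.)

**Proposition 4.** *For some $\delta>0$, the following hold.*

(i) *$I^f_1\lesssim N^{-1}$, and $I^f_M\lesssim N^{-\Lambda(M)-\delta}$ for $M\ge2$.*

(ii) *$I^t_0\asymp N^{-2}$, and $I^t_1\lesssim N^{-2-u}$ for every $u<3/4$.*

(iii) *$I^t_a\lesssim N^{-2-\Lambda(a)-\delta}$ for $a\ge2$.*

*Proof.* The estimates for $I^f_1$ and $I^t_0$ are immediate from (3).

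Now $v$ consists of all monomials of degree at most $4H$ in $t=(x,y)\in\mathbb R^2$. Rotations and bounded translations change $v$ by matrices that are bounded together with their inverses. We claim that the steps $k\le H+1$ have sizes

$$g_1=g_2=1,\quad g_3=\tfrac43,\quad g_4=g_5=2,\quad g_k=2(\lceil\sqrt k\,\rceil-1)\ \ (k\ge6).$$

- For steps $1$ and $2$, use $\operatorname{d}_\emptyset\ge1$ and $\operatorname{d}_{(z)}(t)\gtrsim|t-z|$.
- For step $3$, move the two points to $(x_1,0)$ and $(x_2,0)$. Then $\operatorname{d}_Y\gtrsim|y|^{2/3}|(x-x_1)(x-x_2)|^{1/3}$.
- For steps $4$ and $5$, some nonzero real harmonic polynomial of degree at most $2$ vanishes on $Y$, since these polynomials form a space of dimension $5$. After a rotation it has degree at most $1$ in each variable, so Lemma 2(i) applies.
- For $k\ge6$, use Lemma 2(i) with $d=\lceil\sqrt k\,\rceil-1$, for which $(d+1)^2\ge k$.

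Let $\bar g$ interpolate the partial sums of the $g_k$ linearly. By (8) and Lemma 1 with $s=1$,

$$I^f_M\lesssim N^{-u}\quad\text{whenever }\bar g(u)<M. \tag{11}$$

We also have $g_{k+2}<e_k$ for $k\ge2$. This is clear for $k=2,3$. Otherwise $e_k=2j-1$ with $j\ge3$, and $k+2\le j(j+1)/2+2\le j^2$, so $g_{k+2}\le2j-2$. It follows that $\bar g(u)<S(u)$ for $u>1$, which proves (i).

Next, the moments of a true cluster are those of the measure $\sum_j\nu_j\delta_{t_j}-\xi_c\delta_0$. Multiply this measure by a complex number near $1$ and translate it by a small vector. The norm of the moments and the volume element change by bounded factors. Integrating over the multiplier and the translation makes the last atom free as well. Hence

$$I^t_a(N)\lesssim I^f_{a+2}(N/C). \tag{12}$$

For $u\le1$ we have $\bar g(2+u)=2+4u/3$, so (11) and (12) give (ii).

The function $\bar g(2+u)-2-S(u)$ equals $4/3-u$ on $[1,3]$ and decreases afterwards. It is therefore negative for $u>4/3=\Lambda(2)$. This gives (iii) for $a\ge3$.

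For $a=2$, it suffices to show that $I^f_4\lesssim N^{-u}$ for every $u<7/2$. Translate one of the four points to $0$. The other three form a $3\times2$ matrix with singular values $\tau_1\ge\tau_2$ and left singular vectors $n_1,n_2$. Complete these to an orthonormal frame with $n_3$. Lebesgue measure is bounded by a multiple of $\tau_1^3\tau_2\,d\tau_1d\tau_2$ times the invariant measures on the frames.

In the principal axes, the rows $1,x,y$ and the rows $1,x,y,x^2$ give

$$D_3\gtrsim(\tau_1\tau_2)^2,\qquad D_4\gtrsim(\tau_1^3\tau_2\psi)^2,\qquad \psi=|n_3\cdot(n_1\circ n_1)|,$$

where $\circ$ is the entrywise product. Given $n_1=z$, we have $\psi=|z\times(z\circ z)|\,|\cos\omega|$ with $\omega$ uniform. Moreover

$$|z\times(z\circ z)|^2=\sum_{j<k}z_j^2z_k^2(z_j-z_k)^2 .$$

On the sphere this vanishes only at the finitely many points whose nonzero coordinates are equal. Near each of them it is comparable to the squared distance. So $\psi^{-p}$ is integrable for $p<1$.

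For $0<s<1/2$ and $0<\gamma<1$,

$$\sum_kN^kD_k\ge(N^3D_3)^{\gamma(1-s)}(N^4D_4)^{\gamma s}\gtrsim N^{\gamma(3+s)}(\tau_1\tau_2)^{2\gamma}(\tau_1^2\psi)^{2\gamma s}.$$

The reciprocal of the factor multiplying $N^{\gamma(3+s)}$ is integrable. Finally, $\gamma(3+s)$ can be taken arbitrarily close to $7/2$. (Q.E.D.)

### 3.4. Several redundant neurons

This section compares all the ways of distributing the redundant neurons among clusters.

**Theorem 3.** *Let $L=1$, and suppose that $m\ge2$, or that $m=1$ and $H_0=0$. Then*

$$\kappa=2H_0+1+\min_{k\ge0}\frac{m+k(k+1)(k+2)/3}{2k+1}.$$

*The order is $r=2$ if $m=k(k+1)(4k-1)/6$ for some $k\ge1$, and $r=1$ otherwise. The posterior concentrates on the zeros of $K$ at which $m$ input weights vanish.*

*Proof.* Near a zero of $K$, Proposition 1 bounds $J_N$ by $N^{-1}$ times the product of the cluster integrals, after $N$ is changed by a constant factor. At interior points the reverse bound holds as well.

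Suppose first that all redundant neurons belong to the origin cluster. Propositions 3 and 4 give

$$J_N\lesssim N^{-\kappa_0-\Lambda(m)}(\log N)^{r(m)-1}. \tag{13}$$

This order is attained near the interior point where the redundant output weights also vanish.

If $m=1$ and $H_0=0$, every other zero has a free cluster, and its contribution is smaller by a factor $\log N$.

Let $m\ge2$, and consider any other zero. If all redundant neurons belong to one cluster, Proposition 4 improves (13) by a power of $N$.

Otherwise they form $n\ge2$ groups, of sizes $a_1,\dots,a_n\ge1$. Up to an arbitrarily small loss, each group adds at least $\Lambda(a_j)-1/4$ to the exponent $\kappa_0$. Now $\Lambda$ is concave, $\Lambda(1)=1$, and its slope beyond $1$ is at most $1/3$. Thus for $a,b\ge1$,

$$\Lambda(a+b)-\Lambda(a)\le\Lambda(1+b)-\Lambda(1)\le\Lambda(b)-\tfrac23 .$$

Consequently

$$\sum_j\big(\Lambda(a_j)-\tfrac14\big)\ge\Lambda(m)+\tfrac23(n-1)-\tfrac n4>\Lambda(m),$$

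and (13) is again improved by a power of $N$.

Points with $K>0$ contribute exponentially little. By compactness, $J_N(\Theta)$ has exactly the order in (13), and the complement of any neighborhood of the stated set has smaller order. Proposition 2 completes the proof. (Q.E.D.)

## 4. CONCLUSIONS

For the split tanh network with one complex input and zero hidden thresholds, Theorems 1 and 3 give the learning coefficient and its order for every width and every target realizable with fewer neurons, under the assumptions of Section 2. The cost of $m$ redundant neurons grows like $\frac12(3m/2)^{2/3}$, whereas counting parameters would give $2m$.

Nitta's real lines carry the whole limiting posterior when there is one input, one spare neuron and a nonconstant target. A second spare neuron moves it to zero input weights, and a second input moves it to a zero output weight. We have not treated hidden thresholds, or the case in which both $L$ and $m$ exceed one.
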